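# Algorithmic Regularization Beyond Convex Penalties: Linear versus Quadratic Sample Complexity under Correlated Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study vanilla gradient descent on an overparametrized asymmetric factorization, used to recover a low-rank $n\times n$ matrix from Gaussian measurements with correlated rows and columns. The target has fixed rank, separated singular values and randomly oriented singular vectors. We prove that gradient descent from a small random initialization needs only $O(n)$ measurements, however small the least eigenvalues of the covariances are. It visits the best least-squares fits of rank $1,2,\dots$ in order, within a number of iterations polynomial in the condition number $\kappa$ of the design. In the same model, with $\kappa$ polynomial in $n$, every convex regularizer chosen independently of the data needs $\Omega(n^2)$ measurements. The price of this advantage is an initialization exponentially small in a power of $\kappa$, and we prove for gradient flow that this price is necessary.

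## 1 Introduction

Let $X\in\mathbb R^{n\times d}$ be an unknown matrix of rank $r$, observed through
$$y_i=\langle A_i,X\rangle+\xi_i,\qquad A_i=\Sigma_1^{1/2}\Gamma_i\Sigma_2^{1/2},\qquad i=1,\dots,m.$$
The $\Gamma_i$ have i.i.d. $N(0,1/m)$ entries, the noise variables $\xi_i$ are i.i.d. $N(0,\nu^2/m)$, and $\Sigma_1,\Sigma_2$ are unknown covariance matrices. Write $\mathcal A(M)=(\langle A_i,M\rangle)_{i\le m}$. We consider the unregularized objective and its gradient descent iteration
$$f(F,G)=\tfrac12|\mathcal A(FG^\top)-y|^2,\qquad (F_{i+1},G_{i+1})=(F_i,G_i)-\eta\nabla f(F_i,G_i),\tag{GD}$$
where $F\in\mathbb R^{n\times k}$, $G\in\mathbb R^{d\times k}$, and the width $k\ge r$ is arbitrary.

Jiang, Chen and Ding [JCD22] analyzed this iteration when the matrix is fully observed. They showed that a small initialization makes it learn the principal components one at a time, and they proposed asymmetric matrix sensing as the next problem. Such guarantees are now known when $\mathcal A$ is nearly an isometry on low-rank matrices [SSX23, Win23]. In that regime, however, nuclear norm minimization already succeeds with the optimal order of measurements [RFP10, CP11]. These results show that algorithmic regularization can match an explicit convex penalty. They leave open whether it can do substantially better.

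**Our results.** For $n=d$ and fixed rank, recovery needs at least order $n$ measurements, and $n^2$ measurements determine every matrix. We show that the two kinds of regularization can lie at opposite ends of this range.

> Under correlated Gaussian measurements, (GD) with small random initialization recovers $X$ from $O(n)$ measurements, while every convex regularizer chosen independently of the data may need $\Omega(n^2)$.

Theorem 4.1 gives the guarantee for (GD). Theorem 4.2 shows that orthogonally invariant convex penalties make an error of constant order, even when tuned on the data. Theorem 4.3 treats arbitrary convex penalties. Theorem 4.4 shows that the initialization has to be very small.

A statistician who knows or estimates $\Sigma_1,\Sigma_2$ can whiten the measurements and then use the nuclear norm. Our lower bounds do not cover that procedure. The point is that (GD) gets the benefit of whitening without performing it, and no fixed convex penalty does.

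**Analysis and challenges.** Three features of the problem are absent in the nearly isometric case.

(i) *No restricted isometry.* The loss has condition number of order $\kappa$ even on rank-one matrices, and the sample size must not depend on $\kappa$.

(ii) *Misaligned growth.* Components first grow along $\Sigma_1u_j$ and $\Sigma_2v_j$, rather than along the singular vectors $u_j,v_j$ of $X$. They rotate afterwards, on time scales between $1$ and $\kappa$.

(iii) *Large intermediate iterates.* Fits of rank less than $r$ absorb sampling error in the directions of low variance. Their norm can grow with $\kappa$, so the iterates need not stay near those of the population problem.

## 2 Related work

Gunasekar et al. [GWB+17] conjectured that gradient flow from a vanishing initialization minimizes the nuclear norm. Arora et al. [ACHL19] gave evidence against this. Razin and Cohen [RC20] and Li, Luo and Lyu [LLL21] constructed specific counterexamples. The work [LLL21] also describes the limiting dynamics as greedy low-rank learning, under assumptions on the trajectory after the first phase. These works do not prove a separation in sample complexity on random instances.

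Recovery from small initialization under restricted isometry was proved in [LMZ18, SS21] for positive semidefinite matrices and in [SSX23, Win23] for rectangular ones. The closest result to Theorem 4.1 is due to Jin et al. [JLL+23]. For a positive semidefinite target with distinct eigenvalues and a small isometry constant, they show that gradient descent visits the best fit of each rank. Stöger and Zhu [SZ24] obtain a sample size linear in the rank for isotropic measurements and spectral initialization. Gidel et al. [GBL19] study sequential learning in linear networks whose data covariances nearly commute.

For $k=r$, a change of variables transfers the benign landscape of [PKCS17] to our model. This says nothing about large $k$, where most global minimizers are far from $X$. For isotropic measurements, Romanov and Gavish [RG18] report a constant-factor gain over the nuclear norm using message passing. Salakhutdinov and Srebro [SS10] showed that nonuniform sampling harms the unweighted nuclear norm in matrix completion, and they repaired it by reweighting.

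Our proof borrows four ideas: comparison with power iteration near the origin [SS21, LLL21], differential equations for singular values and vectors [ACHL19], local convergence to the best fit of each rank [JLL+23], and the view of gradient descent as a perturbed flow [Win23].

## 3 Intuitions and the rank-one setting

This section is heuristic. Let $n=d$, $X=uv^\top$, $\nu=0$, and consider the *two-level design*
$$\Sigma_1=P+\kappa^{-1}P^\perp,\qquad \Sigma_2=I.\tag{3.1}$$
Here $P$ is a uniformly random orthogonal projection of rank $\lceil\delta_0n\rceil$, independent of everything else, and $\delta_0$ is a small numerical constant. Most of a random $u$ lies in the range of $P^\perp$, which is measured weakly.

The nuclear norm recovers $X$ only if some $S=\mathcal A^*e$ has $Sv=u$ and $\|S\|\le1$. The weak rows of $S$ are damped by $\kappa^{-1/2}$, so the first condition forces $|e|\gtrsim\sqrt\kappa$. The strong rows then carry sampling noise of size $\sqrt{n/m}\,|e|$, and the second condition forces $m\gtrsim\kappa n$.

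Gradient descent does not need this certificate. Near the origin it runs power iteration on $\mathcal A^*y\approx(\Sigma_1u)v^\top$, and $O(n)$ measurements suffice to activate one component. Fitting the weak part of $u$ is then an ordinary regression with fewer than $n$ unknowns. The regression takes time of order $\kappa$. If the initialization is small enough, no second component appears before it ends. Poor conditioning thus costs running time but no extra samples.

## 4 Main results and analysis

We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms.

### 4.1 Main theorems

**Assumption 1.** $X=\sum_{j\le r}\sigma_ju_jv_j^\top$, where $\sigma_1\le1$ and $\sigma_j-\sigma_{j+1}\ge\delta$ for $j\le r$, with $\sigma_{r+1}=0$. The orthonormal frames $(u_j)$ and $(v_j)$ are independent and uniformly distributed.

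**Assumption 2.** $0\prec\Sigma_1,\Sigma_2\preceq I$, and each has average eigenvalue at least $\delta$.

There is no restriction on
$$\kappa:=\big(\lambda_{\min}(\Sigma_1)\lambda_{\min}(\Sigma_2)\big)^{-1}.$$
The entries of $F_0,G_0$ are i.i.d. $N\big(0,\rho^2/((n+d)k)\big)$, and we put $\Lambda=\log(1/\rho)$. The target, the $\Gamma_i$, the noise and the initialization are independent. Unless stated otherwise, $C,c>0$ depend only on $r$ and $\delta$.

**Theorem 4.1.** *Suppose Assumptions 1 and 2 hold. Let $k\ge r$, $\epsilon\in(0,1)$, and*
$$m\ge C(1+\nu^2)(n+d),$$
$$\eta\le c/\sqrt\kappa,\qquad \Lambda\ge C\big(\kappa\log(2\kappa/\epsilon)+\log((n+d)k)\big).\tag{4.1}$$
*With probability at least $1-Ce^{-c\min(n,d)}-C\rho^c$, the following hold.*

*(a) For each $s\le r$, the loss $|\mathcal A(M)-y|$ has a unique minimizer $\hat X_s$ among matrices of rank at most $s$. There are indices $i_1<\dots<i_r\le C\Lambda/\eta$ such that*
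$$\|F_iG_i^\top-\hat X_s\|_F\le\epsilon\qquad\text{for all } i_s\le i\le i_s+c\Lambda/\eta.$$

*(b) For a numerical constant $C_0$,*
$$\|\Sigma_1^{1/2}(\hat X_r-X)\Sigma_2^{1/2}\|_F^2\le C_0\,\nu^2r(n+d)/m.$$
*In particular, $\hat X_r=X$ when $\nu=0$.*

The prediction error in (b) has the minimax order for rank-$r$ matrices [CP11]. Theorem A.2 gives a version for deterministic data. For $r=1$ it covers every $X$ with $\delta\le\sigma_1\le1$, $u_1^\top\Sigma_1u_1\ge\delta$ and $v_1^\top\Sigma_2v_1\ge\delta$.

In the remaining theorems $n=d$. A *spectral penalty* is a convex function $\Psi:\mathbb R^{n\times n}\to\mathbb R$ that depends only on the singular values and has $0$ as its unique minimizer. Call $\hat M$ *$\Psi$-minimal* if it minimizes $\Psi$ on $\{M:\mathcal AM=\mathcal A\hat M\}$. This includes minimum-penalty interpolants, and penalized estimators with any loss and any positive weight.

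**Theorem 4.2.** *Suppose Assumptions 1 and 2 hold and $n\le m\le cn^2$. With probability at least $1-Ce^{-cn}$, the following holds for all spectral penalties $\Psi$ at once. Every nonzero $\Psi$-minimal $\hat M$ has a top left singular vector $\hat u$ with*
$$\hat u^\top\Sigma_1^{-1}\hat u\le Cm/n.$$
*If the design is (3.1) and also $m\le c\kappa n$, every $\Psi$-minimal $\hat M$ satisfies $\|\hat M-X\|\ge\sigma_1/4$.*

For exact recovery we need no invariance.

**Theorem 4.3.** *For each $\alpha\in(0,1)$ there are $C,c>0$ with the following property. Let $n\ge C$, and let $X=uv^\top$ with $u,v$ independent uniform unit vectors. Let the design be (3.1) with $\kappa\ge Cn^2$, and let $m\le cn^2$. For every fixed convex $\Psi:\mathbb R^{n\times n}\to\mathbb R$,*
$$\mathbb P\big(X\text{ is the unique minimizer of }\Psi\text{ on }\{M:\mathcal AM=\mathcal AX\}\big)\le4\alpha.$$

The function $\Psi$ may depend on $n$, $m$ and $\kappa$. By conditioning, it may also depend on the initialization. On these same instances with $\kappa\asymp n^2$, Theorem 4.1 gives accuracy $\epsilon$ from $O(n)$ measurements in $O(n^3\log(nk/\epsilon))$ iterations.

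Finally, the polynomial dependence of $\Lambda$ on $\kappa$ cannot be removed in the limit of small stepsize.

**Theorem 4.4.** *Suppose Assumption 1 holds, the design is (3.1), $\nu=0$, $n\le m\le cn^2$ and $k\ge4n$. If*
$$C\log n\le\Lambda\le c\,\kappa^{1/10}/n^2,$$
*then with probability at least $1-Ce^{-cn}$ the gradient flow of $f$ satisfies $\|F(t)G(t)^\top-X\|\ge\sigma_1/2$ for all $t\ge0$.*

### 4.2 Proof sketch for Theorem 4.1

We follow the small components through the singular values of the stacked matrix $Z=(F;G)$. We follow the large ones only through the whitened product $\Sigma_1^{1/2}FG^\top\Sigma_2^{1/2}$. The proof is an induction on the number of learned components.

- *Plateau.* Monotonicity of the loss holds the whitened product near its best rank-$(s-1)$ fit, however large the factors become. It converges to that fit at rate $c/\kappa$. The waiting singular values of $Z$ stay separated by powers of $\rho$.
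- *Escape.* The $s$-th component grows to constant size. We subtract its own energy from the total loss. What remains controls the learned components, with no bound on their size or speed. This step makes the sample size independent of $\kappa$.
- *Capture.* Within a time independent of $\kappa$, the loss comes close enough to the rank-$s$ optimum for the next plateau to begin.

## 5 Discussion

Algorithmic regularization can save a factor of order $n$ in sample size over every fixed convex penalty. Several questions remain. Our constants depend on $r$ and $\delta$, and we have not tried to make that dependence good. For $r\ge2$ we use separated singular values and a decoupling property of the singular vectors, and we do not know whether either is needed. The optimal power of $\kappa$ in $\Lambda$ is also open. Our bounds place it between $1/10$ and $1$.

## Organization of the appendix

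Appendix A derives Theorem 4.1 from a theorem about deterministic data, whose induction is carried out in Appendix B. Appendix C proves Theorems 4.2–4.4. Appendix D contains two auxiliary lemmas and the standard facts (F1)–(F5).

## A Proof of Theorem 4.1

Let $R_i=\Sigma_i^{1/2}$, $R=\operatorname{diag}(R_1,R_2)$ and $\mathcal G(N)=(\langle\Gamma_i,N\rangle)_i$. Then $\mathcal A(M)=\mathcal G(R_1MR_2)$.

**Definition A.1.** Data $(\mathcal G,y,\Sigma_1,\Sigma_2)$ with $0\prec\Sigma_i\preceq I$ are *$(\gamma,\zeta)$-regular* if there is a matrix $X^\circ=\sum_{j\le r}w_ja_jb_j^\top$, with $(a_j)$ and $(b_j)$ orthonormal, such that:

- **(R1)** $\|\mathcal G^*\mathcal GN-N\|\le\zeta\|N\|_*$ for all $N$, and $\|\mathcal G^*y-X^\circ\|\le\zeta$.
- **(R2)** Put $\lambda_j=w_j|R_1a_j||R_2b_j|$ and $w_{r+1}=\lambda_{r+1}=0$. Then $w_1\le1$, and for $j\le r$,
$$w_j-w_{j+1}\ge\gamma,\qquad\lambda_j-\lambda_{j+1}\ge\gamma,\qquad|R_1^{-1}a_j|,\,|R_2^{-1}b_j|\le1/\gamma.$$
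- **(R3)** For each $s\le r$ there is a block diagonal orthogonal projection $\Pi_s$ on $\mathbb R^n\oplus\mathbb R^d$ with $\|\Pi_sR-R\Pi_s\|\le\zeta$. It fixes $(a_s;0)$ and $(0;b_s)$. For $j\ne s$, it maps $(a_j;0)$ and $(0;b_j)$ to vectors of length at most $\zeta$.

For $r=1$, condition (R3) holds with $\Pi_1=I$.

**Theorem A.2.** *For every $r$ and $\gamma$ there are $\zeta,c,C>0$ with the following property. If the data are $(\gamma,\zeta)$-regular, $k\ge r$, and (4.1) holds, then conclusion (a) of Theorem 4.1 holds with probability at least $1-Ce^{-c(n+d)}-C\rho^c$ over the initialization.*

*Proof.* Propositions B.4 and B.5 establish the statement $\mathcal I(s)$ for every $s\le r$. By (B.5), on the time interval $[t_s+c_1\Lambda,\,t_s+2c_1\Lambda]$ we have
$$\|FG^\top-\hat X_s\|_F\le\sqrt\kappa\,\|N-\hat N_s\|_*\le\epsilon,$$
where $\hat X_s=R_1^{-1}\hat N_sR_2^{-1}$ is the unique rank-$s$ fit by Lemma B.2. These intervals occur in order, and time $t$ corresponds to iteration $t/\eta$. ∎

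*Proof of Theorem 4.1.* Take $\gamma=\delta^3/2$, and take $\zeta\le1/(4r)$ small enough for Theorem A.2. We verify regularity using a much smaller constant $\zeta'$.

Split $(0,1]$ into $\lceil1/\zeta\rceil$ intervals of length at most $\zeta$. Let $Q_l$ be the corresponding spectral projections of $R_1$, and let $U=(u_1,\dots,u_r)$. Apply (F3) to the vectors $u_i$ and $(u_i\pm u_j)/\sqrt2$. With probability at least $1-Ce^{-cn}$,
$$U^\top BU=\tfrac{\operatorname{tr}B}{n}I+O(\zeta')\qquad\text{for } B=\Sigma_1,\ \Sigma_1^2\text{ and each }Q_l\Sigma_1.$$
Define
$$(a_1,\dots,a_r)=R_1U(U^\top\Sigma_1U)^{-1/2},$$
and define the $b_j$ in the same way on the right. Let $\mu_i\ge\delta$ be the average eigenvalue of $\Sigma_i$, and put $w_j=\sigma_j\sqrt{\mu_1\mu_2}$. Then $R_1XR_2=X^\circ+O(\zeta')$.

For (R2), note that $|R_1^{-1}a_j|\le2/\sqrt\delta$ and
$$|R_1a_j|^2=\operatorname{tr}\Sigma_1^2/\operatorname{tr}\Sigma_1+O(\zeta').$$
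The main term is at least $\delta$ and does not depend on $j$. The same holds on the right. Hence the gaps of $(w_j)$ are at least $\delta^2$, and those of $(\lambda_j)$ are at least $\delta^3-O(\zeta')$.

For (R3), let the first block of $\Pi_s$ project onto $\operatorname{span}_l\{Q_la_s\}$. This block commutes with every $Q_l$. Since $R_1$ is within $\zeta/2$ of a combination of the $Q_l$, the commutator bound follows. For $j\ne s$, the image of $a_j$ has squared length
$$\sum_{l:\,Q_la_s\ne0}\frac{\langle Q_la_s,a_j\rangle^2}{|Q_la_s|^2}.$$
Each term is $O(\zeta')$. Indeed, the numerator is $O(\zeta'^2)$, which suffices if $|Q_la_s|^2\ge\zeta'$. Otherwise $|Q_la_j|^2=O(\zeta')$, and Cauchy–Schwarz applies. The second block is constructed in the same way.

The first part of (R1) follows from (F2). Conditioning on $\xi$ and using (F1) gives $\|\mathcal G^*\xi\|\le C_1\nu\sqrt{(n+d)/m}$ with $C_1$ numerical. Together with (F2) at accuracy $\zeta'$, this gives the second part of (R1). Theorem A.2 now yields (a).

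For (b), the matrix $W=R_1(\hat X_r-X)R_2$ has rank at most $2r$. By (R1) and the optimality of $\hat X_r$,
$$\tfrac12\|W\|_F^2\le|\mathcal GW|^2\le2\langle\mathcal G^*\xi,W\rangle\le2\sqrt{2r}\,\|\mathcal G^*\xi\|\,\|W\|_F.\qquad∎$$

## B Induction steps for Theorem A.2

In this appendix $C$, $c$ and $O(\cdot)$ depend only on $r$ and $\gamma$, unless a subscript indicates otherwise. We choose a small constant $\theta$, then a large constant $T$, then a small $\zeta$. The constants in (4.1) are chosen last, with $\eta\le\zeta/\sqrt\kappa$. Thus any fixed positive power of $\rho$ dominates any fixed power of $\kappa$, $k$ or $1/\zeta$.

Let $Z(t)=(F(t);G(t))$ interpolate the iterates linearly, with $Z(i\eta)=(F_i;G_i)$. Differential inequalities hold for almost every $t$. Put
$$N(Z)=R_1FG^\top R_2,\qquad[M]=\begin{pmatrix}0&M\\M^\top&0\end{pmatrix},$$
$$\ell(N)=\tfrac12|\mathcal GN|^2-\langle\mathcal G^*y,N\rangle+\tfrac12\|X^\circ\|_F^2.$$
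The map $N(\cdot)$ is defined for any number of columns. Up to an additive constant $f=\ell\circ N$, and $\nabla f(Z)=-H(Z)Z$ with $H(Z)=-R[\nabla\ell(N(Z))]R$. By (R1),
$$\big|\ell(N)-\tfrac12\|N-X^\circ\|_F^2\big|\le\zeta(\|N\|_*+\|N\|_*^2),\qquad\|\nabla\ell(N)-(N-X^\circ)\|\le\zeta(1+\|N\|_*).\tag{B.1}$$

Let $h_1\ge h_2\ge\cdots$ be the singular values of $Z$, padded with zeros, and let $q_j$ be its left singular vectors. Let $P_j$ project onto $\operatorname{span}(q_1,\dots,q_j)$, and put $\tau_s^2=\sum_{j>s}h_j^2$. Write $X^\circ_{\le s}$, $X^\circ_{>s}$ and so on for partial sums of $X^\circ$, and put $\ell_s=\frac12\|X^\circ_{>s}\|_F^2$. Define
$$E_j^\pm=\frac1{\sqrt2}\Big(\frac{R_1a_j}{|R_1a_j|};\ \pm\frac{R_2b_j}{|R_2b_j|}\Big),\qquad E_j=E_j^+,\qquad\beta_j=|P_j^\perp E_j|.$$
By (R2) and (R3), the vectors $E_j^\pm$ are orthonormal up to $O(\zeta)$. Moreover,
$$R[X^\circ_{>s}]R=\sum_{j>s}\lambda_j\big(E_j^+E_j^{+\top}-E_j^-E_j^{-\top}\big).\tag{B.2}$$

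### B.1 Three estimates along the trajectory

**Lemma B.1.** *Suppose $\|Z(0)\|_F\le2\rho$. As long as $\tau_r\le1$,*
$$\|N\|_*\le C,\qquad\|Z\|_F^2\le C\sqrt\kappa,\qquad\|F^\top F-G^\top G\|_*\le1,$$
$$\|Z'+\nabla f(Z)\|_F\le C\zeta\|Z'\|_F,\qquad\ell'\le-(1-C\zeta)\|Z'\|_F^2,\qquad\int\|Z'\|_F^2\le C.$$
*Also $Z'=KZ$ for a symmetric matrix $K=R[X^\circ-N]R+O(\zeta)$.*

*Proof.* We use a continuity argument, assuming the first two bounds with doubled constants. Then $\|H\|\le C$, and the Hessian of $f$ has norm at most $C\sqrt\kappa$. On the $i$-th step $Z'=-\nabla f(Z(i\eta))$, which gives the estimates for $Z'$ and $\ell'$. Since $\ell\ge-C\zeta$, the integral is bounded. With $H_i=H(Z(i\eta))$, take
$$K=H_i\big(I+(t-i\eta)H_i\big)^{-1}.$$
It differs from $H(Z(t))$ by $O(\eta\sqrt\kappa)=O(\zeta)$, and (B.1) applies.

The matrix $N$ is within nuclear distance $\tau_r^2\le1$ of a matrix of rank $r$. Thus $\|N\|_*\le\sqrt r\|N\|_F+C$. Monotonicity of $\ell$ and (B.1) give $\|N\|_*\le C$.

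Within a step, the terms of $F^\top F-G^\top G$ that are linear in time cancel. Hence
$$\|F^\top F-G^\top G\|_*\le4\rho^2+\eta\int\|Z'\|_F^2\le1.$$
Since $\|FG^\top\|_*\ge\operatorname{tr}\big((F^\top F)^{1/2}(G^\top G)^{1/2}\big)$, fact (F4) gives
$$\|Z\|_F^2\le2\|FG^\top\|_*+1\le2\sqrt\kappa\|N\|_*+1.$$
This closes the continuity argument. ∎

The estimates below keep $\tau_r<1$, so Lemma B.1 remains in force. Call a time *$s$-calm* if $\ell\le\ell_s+\theta^2$ and $\tau_s\le2\theta$.

**Lemma B.2.** *For $0\le s\le r$, the function $\ell$ has a unique minimizer $\hat N_s$ of rank at most $s$, and $\|\hat N_s-X^\circ_{\le s}\|_F\le C\zeta$. At an $s$-calm time, $\|N-X^\circ_{\le s}\|_*\le C\theta$, and $h_s\ge c$ if $s\ge1$. If all times in $[t',t]$ are $s$-calm, then*
$$\|N(t)-\hat N_s\|_*^2\le Ce^{-c(t-t')/\kappa}+C\kappa^{3/2}\sup_{[t',t]}\tau_s^2.\tag{B.3}$$

*Proof.* The case $s=0$ is immediate. For $s\ge1$, Lemma D.1 gives
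$$\tfrac12\|N-X^\circ\|_F^2\ge\ell_s+c\|N-X^\circ_{\le s}\|_F^2\qquad\text{when }\operatorname{rank}N\le s.\tag{B.4}$$
Choose coordinates in which $b_1,\dots,b_s$ come first. Rank-$s$ matrices near $X^\circ_{\le s}$ have the form $B\,(I_s,\Theta^\top)$, with $(B,\Theta)$ near $\big((w_ja_j)_{j\le s},0\big)$. At that point $\frac12\|N-X^\circ\|_F^2$ has zero gradient in $(B,\Theta)$. Its Hessian form is at least
$$\|\dot B\|_F^2+w_s^2\|\dot\Theta\|_F^2-2w_{s+1}\|\dot B\|_F\|\dot\Theta\|_F\ge c\big(\|\dot B\|_F^2+\|\dot\Theta\|_F^2\big),$$
and its third derivatives are bounded nearby. By (R1), replacing this function by $\ell$ changes the gradient and Hessian by $O(\zeta)$. So $\ell$ is strongly convex on a coordinate ball of radius $c$, with a minimizer within $O(\zeta)$ of the center.

By (B.1) and (B.4), every matrix of rank at most $s$ whose loss is at most $\ell(X^\circ_{\le s})$ lies in this ball. The local minimizer is therefore the unique global one. Strong convexity gives, on the ball,
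$$c\|N-\hat N_s\|_F^2\le\ell(N)-\ell(\hat N_s)\le C\big(\|\nabla\ell(N)P_{\rm row}\|_F^2+\|P_{\rm col}\nabla\ell(N)\|_F^2\big),$$
where $P_{\rm row},P_{\rm col}$ project onto the row and column spaces of $N$.

At an $s$-calm time let $\bar Z=(\bar F;\bar G)=(h_1q_1,\dots,h_sq_s)$ and $\bar N=N(\bar Z)$. Then $\|N-\bar N\|_*\le\tau_s^2$, so (B.1) and (B.4) put $\bar N$ within $C\theta$ of $X^\circ_{\le s}$. The matrix $\bar F^\top\bar F-\bar G^\top\bar G$ is a compression of $F^\top F-G^\top G$, so its norm is at most $1$. Testing on the last singular pair of $\bar G$ gives
$$c\le\sigma_s(\bar N)\le\sigma_s(\bar F\bar G^\top)\le\sigma_s(\bar G)\sqrt{\sigma_s(\bar G)^2+1}.$$
Thus $\sigma_s(\bar G)\ge c$. Likewise $\sigma_s(\bar F)\ge c$, and so $h_s\ge c$. It follows that
$$\|R_1\nabla\ell(\bar N)R_2\bar G\|_F\ge c\kappa^{-1/2}\|\nabla\ell(\bar N)P_{\rm row}\|_F,$$
with a corresponding bound for the other factor. Consequently
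$$\|\nabla f(\bar Z)\|_F^2\ge(c/\kappa)\big(\ell(\bar N)-\ell(\hat N_s)\big).$$
Finally, $\|\nabla f(Z)\|_F\ge\|H(Z)\bar Z\|_F\ge\|\nabla f(\bar Z)\|_F-C\kappa^{1/4}\tau_s^2$. Lemma B.1 now gives
$$\big(\ell-\ell(\hat N_s)\big)'\le-(c/\kappa)\big(\ell-\ell(\hat N_s)\big)+C\sqrt\kappa\,\tau_s^2.$$
Integrating proves (B.3). ∎

**Lemma B.3.** *Let $s<r$, and consider an interval of $s$-calm times. Suppose that at its start $h_r>0$, and that $\beta_j\le\theta$ and $h_{j+1}/h_j\le\zeta$ for $s<j\le r$. Put $\chi=\|N-X^\circ_{\le s}\|_*+\tau_s^2+\zeta$. Then throughout the interval, for $s<j\le r$:*

1. *$h_{j+1}/h_j$ is nonincreasing, and $h_j'\ge ch_j$;*
2. *$\beta_j'\le-c\beta_j+|KE_j-\lambda_jE_j|+C\zeta$, and $|KE_j-\lambda_jE_j|\le C\chi$;*
3. *$q_{s+1}=\pm E_{s+1}+O(\chi+\beta_{s+1})$.*

*Proof.* We have $\chi\le C\theta$, and $K$ equals (B.2) up to $O(\chi)$. This gives the second inequality in item 2.

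Next we show that $|P_sE_j|\le C\chi$ for $j>s$. Use $\bar Z$ and $\bar N$ from the previous proof. Since $\sigma_s(\bar N)\ge c$ and $|a_j^\top\bar N|\le C\chi$, the projection of $a_j$ onto $\operatorname{col}\bar N=\operatorname{col}(R_1\bar F)$ has length at most $C\chi$. Thus, for every $x\in\mathbb R^s$,
$$|\langle R_1a_j,\bar Fx\rangle|\le C\chi|R_1\bar Fx|\le C\chi|\bar Zx|.$$
The same bound holds for $b_j$ and $\bar G$, which proves the claim. Induction on $j$ gives
$$q_j=\pm E_j+O\Big(\chi+\sum_{s<i\le j}\beta_i\Big),$$
and in particular item 3.

Work up to the first time at which some $\beta_j$ reaches $\sqrt\theta$ or some ratio reaches $2\zeta$. For a unit vector $x$ in the range of $P_j^\perp$, we have $|\langle x,E_i\rangle|\le\beta_i$ when $s<i\le j$. Hence $\langle x,Kx\rangle\le\lambda_{j+1}+C\theta$. Lemma D.2 gives the first inequality in item 2, and so $\beta_j\le C\theta$. It also gives
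$$h_j'\ge(\lambda_j-C\theta)h_j,\qquad h_{j+1}'\le(\lambda_{j+1}+C\theta)h_{j+1}.$$
This proves item 1 and shows that the stopping time is never reached. ∎

### B.2 The induction

The statement $\mathcal I(s)$ asserts that there are a constant $\alpha>0$ and a time $t_s\le C\Lambda$, with $\tau_r\le1$ up to that time, at which:

- **(I1)** $\ell\le\ell_s+\theta^2$;
- **(I2)** $h_{s+1}\le\rho^\alpha$ and $h_r\ge\rho^C$;
- **(I3)** $\beta_j\le\theta$ and $h_{j+1}/h_j\le\rho^\alpha$ for $s<j\le r$.

Assume $\mathcal I(s)$. Since $|h_j'|\le Ch_j$ and $\tau_s\le\sqrt k\,h_{s+1}$, there is $c_1>0$ such that $\tau_s\le\rho^{\alpha/2}$ on $[t_s,t_s+2c_1\Lambda]$. Fix any constant $\alpha'\in(0,\alpha/4]$. By (B.3) and (4.1),
$$\|N(t)-\hat N_s\|_*\le\min\{\zeta,\epsilon/\sqrt\kappa\}\qquad\text{if } t\ge t_s+c_1\Lambda\text{ and }\sup_{[t_s,t]}\tau_s\le2\rho^{\alpha'}.\tag{B.5}$$

**Proposition B.4 (Base case).** *$\mathcal I(0)$ holds with probability at least $1-Ce^{-c(n+d)}-C\rho^c$.*

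*Proof.* By (B.1) and (B.2), the top $r$ eigenpairs of $H(0)$ satisfy $\lambda_j^0=\lambda_j+O(\zeta)$ and $E_j^0=E_j+O(\zeta)$. All other eigenvalues are at most $\lambda^0_{r+1}:=\gamma/2$.

We may assume $\|Z(0)\|_F\le2\rho$. Let $i_0=\lceil a\Lambda/\eta\rceil$, with $a>0$ so small that $(1+C\eta)^{i_0}\le2\rho^{-1/4}$, and put $t_0=i_0\eta$. Since $\|H(Z)-H(0)\|\le C\|Z\|_F^2$, we have $\|Z(i\eta)\|_F\le2\rho(1+C\eta)^i$ for $i\le i_0$. Summing the nonlinear terms gives
$$\|Z(t_0)-(I+\eta H(0))^{i_0}Z(0)\|_F\le C\rho^3(1+C\eta)^{3i_0}\le\rho.$$
Put $m_j=(1+\eta\lambda_j^0)^{i_0}\ge1$. There is a constant $b\in(0,1/2)$ with $m_{j+1}/m_j\le\rho^{2b}$ for $j\le r$.

Multiplying the whole trajectory on the right by a fixed orthogonal matrix preserves the dynamics. Apply Gram–Schmidt to the rows $E_j^{0\top}Z(0)$. We may then assume that column $j$ of $Z(0)$ is orthogonal to $E_i^0$ whenever $i<j$ and $i\le r$. For $j\le r$, its component along $E_j^0$ is $\rho/\sqrt{(n+d)k}$ times a chi variable with $k-j+1\ge1$ degrees of freedom. With probability at least $1-C\rho^{b/2}$, all these components exceed $\rho^{1+b}$.

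At time $t_0$, column $j$ is therefore $g_j(E_j^0+O(\rho^b))$ with $g_j\ge\rho^{1+b}m_j$. The later columns have total Frobenius norm $O(\rho m_{j+1})=O(\rho^bg_j)$. Hence
$$h_j\ge g_j/2,\qquad h_{j+1}\le C\rho^bg_j,\qquad|P_j^\perp E_j^0|\le C\rho^b.$$
Together with $\|Z(t_0)\|_F\le4\rho^{3/4}$, this proves (I1)–(I3). ∎

**Proposition B.5 (Inductive step).** *For $1\le s\le r$, $\mathcal I(s-1)$ implies $\mathcal I(s)$, with $t_s>t_{s-1}+2c_1\Lambda$.*

*Proof.* Let $\alpha$ and $c_1$ be the constants belonging to $\mathcal I(s-1)$.

**Step 1: the plateau.** Fix a small constant $\alpha'\le\alpha/4$. By Lemma B.3, $h_s$ grows exponentially and $\tau_{s-1}\le2h_s$. So $h_s$ reaches $\rho^{\alpha'}$ at a time $t_a\in(t_{s-1}+2c_1\Lambda,\,C\Lambda]$, and all times in $[t_{s-1},t_a]$ are $(s-1)$-calm. By (B.5), $\chi\le C\zeta$ during the last $c_1\Lambda$ units of this interval. Lemma B.3 gives, at time $t_a$,
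$$\beta_j\le C\zeta\quad(s\le j\le r),\qquad q_s=\pm E_s+O(\zeta),\qquad h_{s+1}\le\rho^\alpha.$$

Rotate the trajectory so that the columns of $Z(t_a)$ are $h_jq_j$. Let $Y(t)$ denote the first $s-1$ columns and $z(t)$ the $s$-th. The rest of the proof concerns times with $t-t_a\le C\alpha'\Lambda+T$. If $\alpha'$ is small enough, the remaining columns then have Frobenius norm at most
$$\sqrt k\,\rho^\alpha e^{C(t-t_a)}\le\rho^{\alpha/2}.\tag{B.6}$$

Write $\Pi=\Pi_s$ and $Rz=(\tilde f;\tilde g)$. Define
$$M=\tilde f\tilde g^\top,\qquad D=X^\circ_{<s}-N(Y),\qquad\Delta=w_sa_sb_s^\top-M,\qquad\varphi=\tfrac12\|\Delta\|_F^2,$$
$$\omega=|\Pi^\perp z|/|z|,\qquad x=\|D\|_F+\omega+\zeta.$$
Thus $D$ is the error of the learned components and $\varphi$ is the energy of the new one. The quantity $\omega$ measures how far the new component leaves its own block. We have $x(t_a)\le C\zeta$ and
$$K=R[D+\Delta+X^\circ_{>s}]R+O(\zeta).$$

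**Step 2: the energy estimate.** Work on an interval starting at $t_a$ on which $x\le\zeta^{1/4}$, $|z|\le L$ and $\int|z|^2\le L$. Constants $C_L$ may depend on $L$.

By (R3), $\|\Pi^\perp[\Delta]\|\le(\omega+\zeta)|z|^2$ and $\|\Pi[X^\circ_{>s}]\|\le C\zeta$. Also $|\Pi RE_j|\le C\zeta$ for $j>s$. Therefore
$$\begin{gathered}\|\Pi^\perp K\Pi\|\le C_L\big(\|D\|_F+|z|^2\omega+\zeta\big),\qquad\|\Pi^\perp K\Pi^\perp\|\le\lambda_{s+1}+C_Lx,\\|KE_j-\lambda_jE_j|\le C_Lx\qquad(j>s).\end{gathered}\tag{B.7}$$
Since $z'=Kz$, it follows that
$$\omega'\le\big(\lambda_{s+1}+C_Lx-(\log|z|)'\big)\omega+C_L\big(\|D\|_F+|z|^2\omega+\zeta\big).\tag{B.8}$$

By (B.7), the components of both $Rz$ and $Rz'$ along $(a_j;0)$ and $(0;b_j)$, for $j\ne s$, are at most $C_Lx|z|$. Hence $|\langle X^\circ_{>s},M'\rangle|\le C_Lx^2|z|^2$.

The coupling with $D$ is also quadratic in $x$. To see this, project $M'$ on both sides off the vectors $a_j,b_j$ with $j<s$. The projected matrix has norm at most $C|z|^2$, and Lemma D.1 bounds its inner product with $D$ by $C\|D\|_F^2|z|^2$. The remainder has Frobenius norm at most $C_Lx|z|^2$. Thus $|\langle D,M'\rangle|\le C_Lx^2|z|^2$.

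We have the identities
$$\varphi'=-\langle\Delta,M'\rangle,\qquad|z'|^2=\langle Kz,z'\rangle=\langle D+\Delta+X^\circ_{>s},M'\rangle+O(\zeta|z|^2).$$
Put $J(t)=\int_{t_a}^t(x^2+\zeta)|z|^2$. Then
$$\varphi(t)=\tfrac12w_s^2-\int_{t_a}^t|z'|^2+O_L(\zeta+J).\tag{B.9}$$
Lemma B.1 gives $\ell(t)\le\ell_{s-1}-\int_{t_a}^t|z'|^2+C\zeta$. Subtracting (B.9), we get
$$\ell\le\ell_s+\varphi+C_L(\zeta+J).\tag{B.10}$$

In the other direction, (B.1) gives
$$\ell\ge\ell_s+\varphi+\tfrac12\|D\|_F^2+\langle D,\Delta+X^\circ_{>s}\rangle-\langle M,X^\circ_{>s}\rangle-C\zeta.$$
The last inner product is at most $C(\omega+\zeta)^2|z|^2$. Since $J\le C_L\sqrt\zeta$, the block estimates and (B.9) give
$$\|\Delta+X^\circ_{>s}\|\le\max\{\|\Delta\|,w_{s+1}\}+C_Lx\le w_s+\gamma/2.$$
For $s\ge2$, project $\Delta+X^\circ_{>s}$ as we projected $M'$. Lemma D.1 and $w_{s-1}\ge w_s+\gamma$ yield
$$\tfrac12\|D\|_F^2+\langle D,\Delta+X^\circ_{>s}\rangle\ge c\|D\|_F^2-C\|D\|_F(\omega+\zeta)|z|^2.$$
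Comparison with (B.10) proves
$$\|D\|_F^2\le C_L\big(\zeta+J+|z|^2\omega^2\big).\tag{B.11}$$
For $s=1$ this is trivial, because $D=0$.

**Step 3: escape.** Let $t_b$ be the first time with $|z|=\theta$. Until then $\tau_{s-1}\le2\theta$, so these times are $(s-1)$-calm and $K=R[X^\circ_{\ge s}]R+O(\theta)$. Apply Lemma D.2 to the single column $z$. The distance $\beta$ from $E_s$ to $\operatorname{span}(z)$ satisfies
$$\beta'\le(\lambda_s\beta^2+\lambda_{s+1}-\lambda_s+C\theta)\beta+C\theta.$$
Thus $\beta\le C\theta$ and $(\log|z|)'\ge\lambda_s-C\theta$. It follows that
$$t_b-t_a\le C\alpha'\Lambda,\qquad\int_{t_a}^{t_b}|z|^2\le C\theta^2,\qquad\int_{t_a}^{t_b}|z'|^2\ge c\theta^2.$$

Step 2 applies with $L=1$. Inequality (B.8) becomes $\omega'\le-c\omega+C(\|D\|_F+\zeta)$, so $\sup\omega\le C(\sup\|D\|_F+\zeta)$. Then (B.11) gives
$$\sup x^2\le C\zeta+C\theta^2\sup x^2.$$
For small $\theta$ we obtain $x\le C\sqrt\zeta$. This improves the assumed bound $x\le\zeta^{1/4}$, so it holds up to $t_b$. By Lemma B.3 and (B.7), also $\beta_j(t_b)\le C\sqrt\zeta$ for $j>s$.

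**Step 4: capture.** Since $\int|z'|^2\le C$, we have $|z(t)|^2\le C(1+t-t_b)$. Step 2 therefore applies up to $t_b+T$, with $L$ depending only on $T$. On $[t_b,t_b+T]$, inequality (B.8) gives $\omega'\le C_Tx$. With (B.11),
$$x(t)^2\le C_T\Big(\zeta+\int_{t_b}^tx^2\Big).$$
Grönwall's inequality gives $x\le C_T\sqrt\zeta$ and $J\le C_T\zeta$, again improving the assumed bound. By (B.9), $2\varphi\le w_s^2-c\theta^2$ on this interval.

Because $\int|z'|^2\le C$, there is $t_s\in[t_b,t_b+T]$ with
$$(1+t_s-t_b)|z'(t_s)|^2\le C/\log(1+T).$$
Also $z'=R[\Delta]Rz+O_T(x)$. At time $t_s$, therefore,
$$\vartheta:=(1+|z|)\,\big|R[\Delta]Rz\big|\le\frac C{\sqrt{\log(1+T)}}+C_T\sqrt\zeta\le1.$$
Put $o_1=\langle a_s,\tilde f\rangle$ and $o_2=\langle b_s,\tilde g\rangle$. Take the inner product of $R[\Delta]Rz$ with $(R_1^{-1}\tilde f;0)$, with $(R_1^{-1}a_s;0)$ and with $(0;R_2^{-1}b_s)$. By (R2),
$$w_so_1o_2-|\tilde f|^2|\tilde g|^2=O(\vartheta),$$
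$$o_1|\tilde g|^2=w_so_2+O\Big(\frac\vartheta{1+|z|}\Big),\qquad o_2|\tilde f|^2=w_so_1+O\Big(\frac\vartheta{1+|z|}\Big).$$
Multiplying the last two relations gives $o_1o_2(|\tilde f|^2|\tilde g|^2-w_s^2)=O(\vartheta)$. Now
$$2\varphi=w_s^2-2w_so_1o_2+|\tilde f|^2|\tilde g|^2\le w_s^2-c\theta^2,$$
so $o_1o_2\ge c\theta^2$. Hence $|\tilde f|^2|\tilde g|^2=w_s^2+O(\vartheta/\theta^2)$, and the first relation yields $\varphi=O(\vartheta/\theta^2)$.

Choose $T$ large and then $\zeta$ small, so that $\varphi(t_s)\le\theta^2/2$. Then (B.10) gives (I1). Condition (I2) follows from (B.6) and $|h_r'|\le Ch_r$.

For $j>s$, the ratios $h_{j+1}/h_j$ do not increase before $t_b$, and afterwards they grow by a factor of at most $e^{CT}$. On $[t_b,t_s]$, Lemma D.2 and (B.7) give $\beta_j'\le C\beta_j+C_T\sqrt\zeta$. Thus $\beta_j(t_s)\le C_T\sqrt\zeta\le\theta$. This proves (I3), and $\mathcal I(s)$ holds with exponent $\alpha/2$. ∎

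## C Proofs of the lower bounds

Let $n=d$. Under Assumption 2, each covariance has at least $\delta n/2$ eigenvalues of size at least $\delta/2$. Apply (F1) to the corresponding block of $\mathcal G^*$. For $m\le cn^2$, with probability at least $1-Ce^{-cn}$, every $e\in\mathbb R^m$ satisfies
$$\|\mathcal A^*e\|_F\ge\frac{cn}{\sqrt m}|e|,\qquad\|\mathcal A^*e\|\ge c\sqrt{\frac nm}\,|e|,\qquad\|\mathcal G^*e\|_F\le\frac{Cn}{\sqrt m}|e|.\tag{C.1}$$
The second bound follows from the first, and the third is (F1) for the whole of $\mathcal G^*$. If also $m\ge n$, a Gaussian tail bound over $1/4$-nets of the three unit spheres gives, with the same probability,
$$\|\mathcal G^*e\|\le C|e|\qquad\text{for all }e.\tag{C.2}$$
For the design (3.1), fact (F3) also gives $\|PU\|\le1/4$, where $U=(u_1,\dots,u_r)$.

### C.1 Proof of Theorem 4.2

If $\hat M\ne0$ is $\Psi$-minimal, some $S=\mathcal A^*e$ belongs to $\partial\Psi(\hat M)$. We have $S\ne0$, because $0$ is the only minimizer of $\Psi$. Invariance of $\Psi$ gives $\langle S,O_1\hat MO_2\rangle\le\langle S,\hat M\rangle$ for all orthogonal $O_1,O_2$. By (F5), $S$ and $\hat M$ share a top singular pair $(\hat u,\hat v)$. Then (C.1) and (C.2) give
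$$|R_1^{-1}\hat u|=\frac{|(\mathcal G^*e)R_2\hat v|}{\|S\|}\le C\sqrt{m/n}.$$

For the design (3.1) with $m\le c\kappa n$, this implies $|P^\perp\hat u|\le1/4$. Hence $|\hat u^\top X|\le\sigma_1/2$, and
$$\|\hat M-X\|\ge\|\hat M\|-\sigma_1/2\ge\sigma_1/2-\|\hat M-X\|.$$
This proves the claim. The case $\hat M=0$ is immediate. ∎

### C.2 Proof of Theorem 4.3

Write $\mu$ for uniform probability measure. Define
$$\mathcal K=\{M:\Psi(M)\le\Psi(X)\},\qquad\Omega=\{(u',v'):u'v'^\top\in\mathcal K\},\qquad\Omega_v=\{u':u'v^\top\in\mathcal K\},$$
where $u',v'$ range over unit vectors. A distribution function evaluated at its own random variable is less than $\alpha$ with probability at most $\alpha$. Thus, outside an event of probability $2\alpha$, both $\mu(\Omega)$ and $\mu(\Omega_v)$ are at least $\alpha$. Condition on such a pair $(u,v)$, and put
$$\bar M=\int_\Omega u'v'^\top\,d\mu.$$
Since $\int(u'^\top Sv')^2d\mu=\|S\|_F^2/n^2$, we have $\|\bar M\|_F\le1/n$.

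The sets above do not depend on $P$ or $\mathcal G$. Outside a further event of probability at most $\alpha+C\alpha^{-1}e^{-cn}\le2\alpha$, the bounds (C.1) and the following statements hold:

1. $|Pu|\le1/4$.
2. $|\mathcal A\bar M|\le1/(n\sqrt\alpha)$.
3. Every $w$ in the range of $P$ satisfies $\sup_{u'\in\Omega_v}\langle w,u'\rangle\ge|w|/2$.

Item 2 is Markov's inequality. For item 3, take a $1/2$-net of the unit sphere in the range of $P$, obtained by randomly rotating a fixed net. It has at most $5^{\lceil\delta_0n\rceil}$ points, each uniformly distributed. If $\delta_0$ is small, (F3) and a union bound put all of them within $1/2$ of $\Omega_v$. Every unit $w$ in the range of $P$ is then within distance $1$ of $\Omega_v$.

Suppose $X$ is the unique minimizer. The convex set $\mathcal K$ has nonempty interior, because an affine hyperplane contains $u'v'^\top$ only for a null set of pairs. Since $\ker\mathcal A\ne\{0\}$, uniqueness implies that $X+\ker\mathcal A$ misses this interior. By separation there is $S=\mathcal A^*e$ with $\|S\|_F=1$ and
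$$u'^\top Sv'\le u^\top Sv\qquad\text{for all }(u',v')\in\Omega.\tag{C.3}$$
By (C.1), for a numerical constant $C_2$,
$$|e|\le C_2\sqrt m/n,\qquad\|P^\perp S\|_F\le\vartheta:=C_2/\sqrt\kappa.$$
Apply items 1 and 3 to $w=PSv$. With (C.3) they give
$$|w|/2-\vartheta\le u^\top Sv\le|w|/4+\vartheta.$$
Thus $|w|\le8\vartheta$, and $u'^\top Sv'\le3\vartheta$ throughout $\Omega$.

Next we show that $u'^\top Sv'$ is rarely close to zero. A coordinate of a uniform unit vector has absolute value at most $t/\sqrt n$ with probability at most $Ct$. In the basis of right singular vectors of $S$,
$$|Sv'|^2=\sum_i\sigma_i(S)^2v_i'^2,\qquad\sum_i\sigma_i(S)^2=1.$$
If this is at most $t^2/n$, then the coordinates with $v_i'^2\le2t^2/n$ carry at least half the weight. By Markov's inequality that has probability at most $Ct$. Conditioning on $v'$ now gives
$$\mu\big(|u'^\top Sv'|\le t^2/n\big)\le Ct.$$

Choose $t=t(\alpha)$ so that this is at most $\alpha/2$. For $\kappa\ge Cn^2$ with $C$ large, $3\vartheta\le\alpha t^2/(4n)$. Then $u'^\top Sv'<-t^2/n$ on a subset of $\Omega$ of measure at least $\alpha/2$. Consequently
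$$\langle S,\bar M\rangle\le3\vartheta-\frac{\alpha t^2}{2n}\le-\frac{\alpha t^2}{4n}.$$
But item 2 gives $|\langle S,\bar M\rangle|\le|e||\mathcal A\bar M|\le C_2\sqrt m/(n^2\sqrt\alpha)$. These bounds contradict each other when $m\le cn^2$. ∎

### C.3 Proof of Theorem 4.4

Let $e(t)=y-\mathcal A(FG^\top)$ and $H=[\mathcal A^*e]$, so that $Z'=HZ$. By (C.1) and (C.2),
$$c|e|/\sqrt n\le\|H\|\le C|e|.$$
By (F1) we may assume $\|Z(0)\|_F\le2\rho$, $\sigma_{2n}(Z(0))\ge\rho^2$ and $|e(0)|\le C$. Energy dissipation gives $\|Z(t)\|_F\le C\sqrt{1+t}$.

Let $\Phi'=H\Phi$ with $\Phi(0)=I$, so that $Z(t)=\Phi(t)Z(0)$. Since $H$ anticommutes with $\operatorname{diag}(I,-I)$, the matrix $\Phi$ preserves the associated quadratic form. Hence
$$\|\Phi^{-1}\|=\|\Phi\|\le\|Z\|/\rho^2.\tag{C.4}$$

**The residual cannot stay nearly constant for long.** Let $H_0=H(t_0)$ and $\lambda=\|H_0\|>0$. Suppose $\|H-H_0\|\le\lambda/(4n)$ on $[t_0,t_0+T]$. The matrix $H_0$ has at most $n$ positive eigenvalues, so some $b\in[\lambda/2,\lambda]$ is at distance at least $\lambda/(4n)$ from its spectrum. If $x'=Hx$, then $q=\langle x,(H_0-b)x\rangle$ satisfies
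$$q'=2bq+2\langle(H_0-b)x,(H-b)x\rangle\ge2bq.$$
Starting from a top unit eigenvector of $H_0$, we get $|x(t_0+T)|^2\ge e^{\lambda T}/(4n)$. By (C.4),
$$\lambda T\le C\big(\Lambda+\log(1+t_0+T)\big).\tag{C.5}$$

**The residual decays on a time scale independent of $\kappa$.** Let $\varepsilon_j=2^{-j}\varepsilon_0$, with $\varepsilon_0\ge|e(0)|$ a constant. Let $I_j$ be the time interval on which $\varepsilon_{j+1}<|e|\le\varepsilon_j$. We prove by induction that
$$|I_j|\le Cn^4(\Lambda+j)^2/\varepsilon_j.\tag{C.6}$$
We have $\int_{I_j}\|Z'\|_F^2\le\varepsilon_j^2$. If $|I_j|>1/\varepsilon_j$, some time in its first $1/\varepsilon_j$ units has $\|Z'\|_F^2\le\varepsilon_j^3$. Integrate the identity
$$\big(\|Z'\|_F^2\big)'=-2|e'|^2+2\langle Z',HZ'\rangle$$
from that time. This gives $\int|e'|^2\le C\varepsilon_j^3$ over the rest of $I_j$.

Put $T=C_3\sqrt n(\Lambda+j)/\varepsilon_j$. Suppose the rest of $I_j$ contained $C_4n^{7/2}(\Lambda+j)$ consecutive intervals of length $T$, where $C_4$ is a large multiple of $C_3$. By Cauchy–Schwarz, on one of them $e$ would vary by at most $C\sqrt{C_3/C_4}\,\varepsilon_jn^{-3/2}$. Then (C.5) would apply. Its left side is at least $cC_3(\Lambda+j)$. By the induction hypothesis, its right side is at most $C(\Lambda+j+\log C_3)$. This is impossible for large $C_3$, which proves (C.6).

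**The weak rows barely move.** By (C.6) and Cauchy–Schwarz,
$$\sup_t\|Z\|_F\le2\rho+\sum_j\varepsilon_j|I_j|^{1/2}\le Cn^2\Lambda.$$
Then (C.4) gives $\sigma_{2n}(Z)\ge\rho^4/(Cn^2\Lambda)$, so $\|Z'\|_F\ge\rho^5|e|$. Thus we also have $|I_j|\le4\rho^{-10}$. Using the better of the two bounds for each $j$,
$$\int_0^\infty|e|\le\sum_j\varepsilon_j|I_j|\le Cn^4\Lambda^3.$$
Finally, $(P^\perp F)'=\kappa^{-1/2}P^\perp(\mathcal G^*e)G$. For all $t$, therefore,
$$\|P^\perp FG^\top\|\le Cn^2\Lambda\big(\rho+\kappa^{-1/2}n^6\Lambda^4\big)\le\sigma_1/4.$$
Since $\|P^\perp X\|\ge3\sigma_1/4$, the theorem follows. ∎

## D Auxiliary lemmas

**Lemma D.1.** *Let $1\le s\le r$, let $N$ have rank at most $s$, and put $D=X^\circ_{\le s}-N$. If $a_j^\top W=0$ and $Wb_j=0$ for all $j\le s$, then*
$$|\langle D,W\rangle|\le\frac{\|W\|}{2w_s}\|D\|_F^2.$$

*Proof.* Assume $W\ne0$, and put $W'=\pm w_sW/\|W\|$. By the Eckart–Young theorem, $X^\circ_{\le s}$ is a best rank-$s$ approximation of $X^\circ_{\le s}+W'$. Hence $\|D+W'\|_F^2\ge\|W'\|_F^2$. Expand this for both signs. ∎

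**Lemma D.2.** *Let $Z'=KZ$ with $K$ symmetric, and define $h_j,q_j,P_j$ as in Appendix B. Almost everywhere, $h_j'=\langle q_j,Kq_j\rangle h_j$ for a suitable choice of singular vectors. Suppose $h_j>0$ and $h_{j+1}/h_j\le\varrho\le1/2$. For a fixed unit vector $E$ and any real $\lambda$, the quantity $\beta=|P_j^\perp E|$ satisfies*
$$\beta'\le(\bar\lambda-\lambda)\beta+|KE-\lambda E|+4\sqrt j\,\varrho^2\|K\|,$$
*where $\bar\lambda$ is the maximum of $\langle x,Kx\rangle$ over unit vectors in the range of $P_j^\perp$.*

*Proof.* We have $(ZZ^\top)'=KZZ^\top+ZZ^\top K$. First-order eigenvalue perturbation gives the formula for $h_j'$, and
$$P_j'=\sum_{i\le j<l}\frac{h_i^2+h_l^2}{h_i^2-h_l^2}\langle q_l,Kq_i\rangle\big(q_lq_i^\top+q_iq_l^\top\big).$$
Replacing each fraction by $1$ gives $P_j^\perp KP_j+P_jKP_j^\perp$, with a Frobenius error of at most $4\sqrt j\,\varrho^2\|K\|$. Up to $\beta$ times this error,
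$$\beta\beta'=-\langle P_j^\perp E,KP_jE\rangle=\langle P_j^\perp E,KP_j^\perp E\rangle-\langle P_j^\perp E,KE\rangle.$$
The right side is at most $(\bar\lambda-\lambda)\beta^2+\beta|KE-\lambda E|$. On the set where $\beta=0$, we have $\beta'=0$ almost everywhere. ∎

We also used the following standard facts.

**(F1)** [DS01] For $p\ge q$, a $p\times q$ standard Gaussian matrix has all singular values within $\sqrt q+t$ of $\sqrt p$, with probability at least $1-2e^{-t^2/2}$.

**(F2)** [CP11] For $\zeta\in(0,1)$ and $m\ge C_\zeta(n+d)$, with probability at least $1-Ce^{-c_\zeta m}$, we have $\big||\mathcal GN|^2-\|N\|_F^2\big|\le\zeta\|N\|_F^2$ for all $N$ of rank at most $2$. Polarization then gives $\|\mathcal G^*\mathcal GN-N\|\le\zeta\|N\|_*$ for all $N$.

**(F3)** [Led01] A $1$-Lipschitz function on the unit sphere of $\mathbb R^n$ deviates from its mean by more than $t$ with probability at most $2e^{-cnt^2}$. Consequently, the points at distance more than $1/2$ from a set of measure at least $\alpha$ have measure at most $C\alpha^{-1}e^{-cn}$. The constants are numerical.

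**(F4)** [PS70] Positive semidefinite matrices satisfy $\|A^{1/2}-B^{1/2}\|_F^2\le\|A-B\|_*$.

**(F5)** (von Neumann's trace inequality; see [Lew95].) We have $\langle S,M\rangle\le\sum_i\sigma_i(S)\sigma_i(M)$. Equality holds if and only if $S$ and $M$ have a simultaneous singular value decomposition with both lists of singular values in decreasing order.
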